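\documentclass[english]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,babel,mathrsfs,amsmath,amssymb,amsthm,enumitem,appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\setlist[enumerate]{label={(\textit{\roman*})}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}
\title{\textsc{Conjugate Processes}: \\ Sharp Rates for Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent dynamics of a conjugate process are estimated through an operator $R$ built from lagged autocovariances. Horta and Ziegelmann proved that its sample version is $\sqrt n$--consistent in the Hilbert--Schmidt norm under a $\psi$--mixing condition. We determine the minimax order of every singular value of the estimation error, for every rate of $\beta$--mixing and every summable rate of $\alpha$--mixing. The sample version attains all these orders at once. In particular, uniformly over a class with prescribed $\alpha$--mixing rate, $R$ can be estimated $\sqrt n$--consistently in the Schatten $r$--(quasi)norm if and only if the mixing rate is summable and $r>2/7$. We derive consequences for eigenvalues and eigenfunctions, and illustrate them with an example.
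\end{abstract}
\end{frontmatter}

\section{Introduction}

When a quantity is recorded several times a day, one often wants to learn the law of the records within a day, and how this law changes from day to day. Horta and Ziegelmann~\cite{HZ} model this situation by a \emph{conjugate process}. It consists of a latent sequence $(\xi_t:\,t=0,1,\dots)$ of random probability measures on $\mathbb R$ and an observable process $(X_\tau:\,\tau\ge0)$ such that, for Borel sets $B$,
\begin{equation}\label{eq:model}
\Prob[X_\tau\in B\,\vert\,\xi_0,\xi_1,\dots]=\xi_t(B),\qquad \tau\in[t,t+1).
\end{equation}
The interval $[t,t+1)$ is called cycle $t$. The dynamics are described by the spectrum of $R=\sum_{k=1}^pC_kC_k^*$, where $C_k$ is the lag $k$ autocovariance operator of the cumulative distribution functions (\textsc{cdf}s) of the $\xi_t$. The empirical \textsc{cdf}s $\wh F_1,\dots,\wh F_n$ of $n$ cycles yield a sample version $\wh R$. The main estimation result of \cite{HZ}, Theorem~6 there, assumes that the cycles are conditionally independent and that $(\wh F_t)$ is $\psi$--mixing with $\sum_h h\Psi^{1/2}(h)<\infty$. It concludes that $\wh R-R$ is $O_\Prob(n^{-1/2})$ in the Hilbert--Schmidt norm, and that the eigenvalues and (in $L^2$) the eigenfunctions converge at this rate too.

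We ask how much dependence can be allowed, how strong a norm can be used, and whether another estimator could do better. One formula answers all three questions. Over the processes whose $\beta$--mixing coefficients are bounded by a sequence $(b_h)$, the $j$--th singular value of the error has minimax order
\begin{equation}\label{eq:rho}
j^{-4}\rho(j/n),\qquad\text{where}\quad
\rho(x):=\inf_{m=0,1,\dots}\Big\{\Big(x\sum_{h=0}^{m-1}b_h\Big)^{1/2}+b_m\Big\}.
\end{equation}
This holds for all $n$, $j$ and $(b_h)$, with constants depending on $p$ only, and $\wh R$ attains it. For summable $(b_h)$ it is enough to bound the $\alpha$--mixing coefficients, and the order is $\min\{n^{-1/2}j^{-7/2},j^{-4}\}$. The Hilbert--Schmidt norm is the $\ell^2$ norm of the singular values. So the exponent $2$ in the theorem of \cite{HZ} can be lowered to any $r>2/7$, under a much weaker hypothesis, and no estimator achieves the rate $n^{-1/2}$ at $r=2/7$.

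The operator $R$ and the $\psi$--mixing theorem originate in Bathia et al.~\cite{BYZ}; see also \cite{HZ16}, and Bosq~\cite{Bosq} for the general theory of functional time series. The closest later work is Horta and Ziegelmann~\cite{HZmix}, where the $\psi$--mixing hypothesis is transferred to $(\xi_t)$, provided the conditional law of each cycle depends on its own $\xi_t$ only. We do not need that proviso. For independent functional data, Mas~\cite{Mas} obtains the rate $n^{-1/2}$ for covariance operators in the trace norm; see also Aston et al.~\cite{APT}. The condition used there forces the square roots of the eigenvalues to be summable, which fails already for the empirical \textsc{cdf} of one uniform observation. Picard et al.~\cite{PRRP} study principal components of the cumulative mass functions of independent point processes. They obtain parametric rates, and find eigenvalues of order $j^{-2}$ in Poisson and Hawkes models.

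Several of our ingredients are classical. We bound singular values by piecewise constant approximation, as in Birman and Solomyak~\cite{BS}. We treat dependent sums by conditioning on the remote past and by covariance inequalities; see Dehling and Philipp~\cite{DP}, Dedecker and Merlev\`ede~\cite{DM} and Rio~\cite{Rio}. The Hilbert--Schmidt case of our upper bound is a routine consequence of those tools. A balance between block length and complexity, similar to the one in $\rho(j/n)$, appears in the empirical process bounds of Deb and Mukherjee~\cite{DebM}. Our lower bound combines a hypercube prior, as in Assouad~\cite{Assouad}, with a process that holds its value for long random periods, in the spirit of the counterexamples of Doukhan et al.~\cite{DMR}. To our knowledge the order \eqref{eq:rho}, the matching lower bound for an arbitrary mixing rate, and the resulting critical exponents are new.

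Section~\ref{sec:formalism} fixes the setting. Section~\ref{sec:inference} contains the two main results, the upper bound in Theorem~\ref{thm:upper} and the lower bound in Theorem~\ref{thm:lower}, along with their consequences. Section~\ref{sec:example} revisits the autoregressive example of \cite{HZ}. The results we quote are stated in Appendix~\ref{sec:theory}, and the proofs are in Appendix~\ref{sec:proofs}.

\section{Formalism and basic properties}\label{sec:formalism}

Let $\Xi:=\sigma(\xi_0,\xi_1,\dots)$. We keep the stationarity and cyclic independence hypotheses of \cite{HZ} throughout.

\begin{description}
\item[Assumption~S] \emph{The sequence $(\xi_t)$ is strictly stationary and \eqref{eq:model} holds. Given $\Xi$, the processes $(X_\tau:\,\tau\in[t,t+1))$, $t=0,1,\dots$, are independent.}
\end{description}

A \emph{sampling scheme} prescribes $q_t\ge1$ nonrandom instants in cycle $t$, at which $X_{1t},\dots,X_{q_t,t}$ are observed. Dependence within a cycle is arbitrary. By a \emph{model} we mean a conjugate process together with a sampling scheme. Put
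\[
F_t(x):=\xi_t(-\infty,x],\qquad \wh F_t(x):=\frac1{q_t}\sum_{i=1}^{q_t}\I[X_{it}\le x],
\]
so that $\E[\wh F_t\,\vert\,\Xi]=F_t$. The number of lags $p\ge1$ is fixed, and $n\ge2p$. The letters $K$ and $c$ denote positive constants, which may change from line to line and depend only on $p$ unless we say otherwise.

For $\sigma$--fields $\mathscr F$ and $\mathscr G$, let $\alpha(\mathscr F,\mathscr G)$ be the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\mathscr F$ and $B\in\mathscr G$. Let $\beta(\mathscr F,\mathscr G)\in[0,1]$ be the total variation distance, on $\mathscr F\otimes\mathscr G$, between the joint law and the product of its marginals. The coefficients $\alpha(h)$ and $\beta(h)$ of a sequence are the suprema over $t$ of these quantities, with $\mathscr F$ generated by the terms of index at most $t$ and $\mathscr G$ by those of index at least $t+h$. One has $\alpha(h)\le\beta(h)\le\Psi(h)$; see Bradley~\cite{Bradley}.

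An \emph{envelope} is a non--increasing sequence $b=(b_h:\,h\ge0)$ with $b_0=\dots=b_p=1$ and $b_h\to0$. The first condition leaves unconstrained the lags whose dependence is being estimated. Let $\mathcal A(b)$ be the class of models in which at least one of the two sequences $(\xi_t)$ and $(\wh F_t)$ satisfies $\alpha(h)\le b_h$ for all $h\ge1$. Define $\mathcal B(b)\subset\mathcal A(b)$ in the same way with $\beta$ in place of $\alpha$. Let $\rho$ be given by \eqref{eq:rho}.

\begin{lemma}\label{lem:rho}
The function $\rho$ is non--decreasing and tends to $0$ as $x\downarrow0$. Moreover,
\begin{enumerate}
\item $\min\{1,\sqrt x\}\le\rho(x)\le1$, and $\rho(\lambda x)\le\sqrt\lambda\,\rho(x)$ for $\lambda\ge1$;
\item $\rho(x)\le(x\sum_hb_h)^{1/2}$, and if $\sum_hb_h=\infty$ then $\rho(x)/\sqrt x\to\infty$ as $x\downarrow0$;
\item if $b_h\asymp h^{-a}$ with $0<a<1$, then $\rho(x)\asymp x^{a/(1+a)}$ for $0<x\le1$.
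\end{enumerate}
\end{lemma}

\subsection{Hilbert space embedding and singular values}

We regard \textsc{cdf}s as elements of $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\norm\cdot$, where $\mu$ is a fixed atomless probability measure on $\mathbb R$. This covers the measures used in \cite{HZ}, which are finite and equivalent to Lebesgue measure on an interval containing the support of $\E\xi_0$. Indeed, centered \textsc{cdf}s vanish off that interval, so one may restrict the measure to it and normalize.

Let $f\otimes g$ be the operator with kernel $f(x)g(y)$, and set
\[
C_k:=\E\big[(F_0-\E F_0)\otimes(F_k-\E F_0)\big],\qquad
R:=\sum_{k=1}^pC_kC_k^*=\Gamma\Gamma^*,
\]
where $\Gamma\colon L^2(\mu)^p\to L^2(\mu)$ maps $(f_1,\dots,f_p)$ to $\sum_kC_kf_k$. The sample versions are
\[
\wh C_k:=\frac1{n-p}\sum_{t=1}^{n-p}(\wh F_t-\bar F)\otimes(\wh F_{t+k}-\bar F),
\qquad \bar F:=\frac1n\sum_{t=1}^n\wh F_t,
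\]
and $\wh\Gamma$, $\wh R$ are formed from the $\wh C_k$ in the same way. We write $\theta_1\ge\theta_2\ge\cdots$ for the eigenvalues of $R$ and $\psi_j$ for associated orthonormal eigenfunctions, and $\wh\theta_j$, $\wh\psi_j$ for those of $\wh R$.

For a compact operator $T$ with singular values $s_1(T)\ge s_2(T)\ge\cdots$, the Schatten (quasi)norms are
\[
\norm T_r:=\Big(\sum_js_j(T)^r\Big)^{1/r},\qquad 0<r<\infty .
\]
They increase as $r$ decreases. The Hilbert--Schmidt norm is $\norm\cdot_2$ and the trace norm is $\norm\cdot_1$. The monotonicity of \textsc{cdf}s forces the following decay.

\begin{lemma}\label{lem:decay}
For every $j$ and every sample, $s_j(\Gamma)$ and $s_j(\wh\Gamma)$ are at most $Kj^{-2}$. Equivalently, $\theta_j$ and $\wh\theta_j$ are at most $Kj^{-4}$.
\end{lemma}

\section{Inference}\label{sec:inference}

We first bound the error of $\wh R$, and then show that the bounds cannot be improved.

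\subsection{Estimation and asymptotic properties}

\begin{theorem}\label{thm:upper}
Let $b$ be an envelope. For all $n\ge2p$ and $j\ge1$,
\begin{enumerate}
\item every model in $\mathcal A(b)$ satisfies $\E\,s_j(\wh R-R)\le Kj^{-4}\min\{1,\sqrt j\,\rho(1/n)\}$;
\item every model in $\mathcal B(b)$ satisfies $\E\,s_j(\wh R-R)\le Kj^{-4}\rho(j/n)$.
\end{enumerate}
The same bounds hold for $\wh\Gamma-\Gamma$, with $j^{-2}$ in place of $j^{-4}$.
\end{theorem}

\begin{corollary}\label{cor:six}
Consider a model in $\mathcal A(b)$ and put $\rho_n:=\rho(1/n)$, so that $\rho_n=O(n^{-1/2})$ when $b$ is summable. Then
\begin{enumerate}
\item $\norm{\wh R-R}_r=O_\Prob(\rho_n)$ for every $r>2/7$;
\item $\sum_jj^2|\wh\theta_j-\theta_j|=O_\Prob(\rho_n)$;
\item if $\theta_j>0$ is simple and the sign is chosen so that $\langle\wh\psi_j,\psi_j\rangle\ge0$, then $\norm{\wh\psi_j-\psi_j}_{L^v(\mu)}=O_\Prob(\rho_n)$ for every $2\le v<\infty$.
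\end{enumerate}
\end{corollary}

The hypothesis of \cite[Theorem~6]{HZ} places the model in $\mathcal A(b)$ for a summable $b$. Its three conclusions are item (\textit{i}) with $r=2$, item (\textit{ii}) with $\sup_j|\wh\theta_j-\theta_j|$ in place of the weighted sum, and item (\textit{iii}) with $v=2$. Thus the hypothesis is weakened and each conclusion is strengthened. Theorem~\ref{thm:upper} also controls eigenvalues whose index grows with $n$.

\begin{corollary}\label{cor:far}
Consider a model in $\mathcal A(b)$ with $b$ summable.
\begin{enumerate}
\item If $R$ has rank $d<\infty$, then $\E\,\wh\theta_{d+j}^{\,1/2}\le K(\sum_hb_h)^{1/2}(nj^3)^{-1/2}$ for all $j\ge1$.
\item If $(\theta_j)$ is positive and regularly varying, $j_n\to\infty$ and $nj_n^3\theta_{j_n}\to\infty$, then $\wh\theta_{j_n}/\theta_{j_n}\to1$ in probability.
\end{enumerate}
\end{corollary}

Item (\textit{i}) adds the factor $j^{-3}$ to the rate $n^{-1}$ found in \cite{BYZ} for null eigenvalues. If $j^4\theta_j$ has a positive limit, item (\textit{ii}) covers $j_n=o(n)$, whereas the bound $\sup_j|\wh\theta_j-\theta_j|=O_\Prob(n^{-1/2})$ covers $j_n=o(n^{1/8})$.

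\subsection{Optimality}

An \emph{estimator} is any measurable function of the data from cycles $1,\dots,n$ whose values are compact operators on $L^2(\mu)$. It may depend on $b$.

\begin{theorem}\label{thm:lower}
Fix an envelope $b$, a sampling scheme and $n$. There are models in $\mathcal B(b)$, with laws $\Prob_\eta$ and operators $R_\eta$, and a probability measure $\Pi$ on the index $\eta$, such that for every estimator $\wt R$ and every $j\ge1$,
\[
\int\Prob_\eta\Big(s_j(\wt R-R_\eta)\ge c\,j^{-4}\rho(j/n)\Big)\,\Pi(d\eta)\ge\frac1{192}.
\]
\end{theorem}

In these models $\wh F_t=F_t$, so the bound applies even if the latent measures are observed. The prior $\Pi$ is the same for all $j$, which allows us to sum over $j$.

Say that $a_n\in(0,\infty]$ is the \emph{minimax rate} in $\norm\cdot_r$ over a class of models if two things hold. First, $\norm{\wh R-R}_r=O_\Prob(a_n)$ uniformly over the class (this is void when $a_n=\infty$). Second, there is $c'>0$ such that for each $n$ and each estimator $\wt R$, some model in the class has $\Prob(\norm{\wt R-R}_r\ge c'a_n)\ge c'$.

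\begin{corollary}\label{cor:minimax}
Let $b$ be an envelope and $0<r<\infty$. The minimax rate in $\norm\cdot_r$ over $\mathcal B(b)$ is
\begin{equation}\label{eq:minimax}
a_n(r):=\Big(\sum_{j=1}^\infty\big\{j^{-4}\rho(j/n)\big\}^r\Big)^{1/r}.
\end{equation}
It is also the minimax rate over $\mathcal A(b)$ if $b$ is summable or $r>2/7$. Over either class, a uniformly $\sqrt n$--consistent estimator in $\norm\cdot_r$ exists if and only if $\sum_hb_h<\infty$ and $r>2/7$.
\end{corollary}

To make \eqref{eq:minimax} explicit, let $\gamma=1/2$ if $b$ is summable, and $\gamma=a/(1+a)$ if $b_h\asymp h^{-a}$ with $0<a<1$. Then $\rho(x)\asymp\min\{1,x^\gamma\}$ by Lemma~\ref{lem:rho}. Splitting the sum at $j=n$ gives
\[
a_n(r)\asymp
\begin{cases}
n^{-\gamma}, & r>1/(4-\gamma),\\
n^{-\gamma}(\log n)^{4-\gamma}, & r=1/(4-\gamma),\\
n^{1/r-4}, & 1/4<r<1/(4-\gamma),\\
\infty, & r\le1/4.
\end{cases}
\]

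\begin{remark}
We do not determine the exact rate over $\mathcal A(b)$ when $b$ is not summable and $1/4<r\le2/7$. Note also that our classes impose neither finite rank nor the range condition called Assumption~R in \cite{HZ}. The upper bounds need neither, and the lower bound refers to the classes as defined here.
\end{remark}

The models in Theorem~\ref{thm:lower} depend on $n$ and have atomic latent measures. For $\wh R$ itself, the scale $(nj^3)^{-1}$ is also present in every fixed model with bounded densities and one observation per cycle. No mixing is assumed in the next result.

\begin{proposition}\label{prop:floor}
Suppose that $q_t=1$ for all $t$, and that almost surely $\xi_0$ has a $\mu$--density bounded by a constant $L$. There is $c>0$, depending only on $L$ and $p$, such that
\[
\Prob\Big(\wh\theta_j\ge\frac c{nj^3}\Big)\ge c,\qquad 1\le j\le cn.
\]
\end{proposition}

For such models the order in Corollary~\ref{cor:far}(\textit{i}) is therefore exact for $d+j\le cn$. Likewise, the conclusion of Corollary~\ref{cor:far}(\textit{ii}) fails if $j_n\le cn$ and $nj_n^3\theta_{j_n}\to0$.

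\section{An example}\label{sec:example}

Consider the process simulated in \cite[Section~4]{HZ}. Let $(u_t)$ be iid uniform on $[-1/2,1/2]$ and $W_t:=\sum_{i\ge0}2^{-i}u_{t-i}$. Let $\xi_t$ have density $1/2+W_t(1/2-|x|)$ on $[-1,1]$, and let $\mu$ be the uniform law on this interval. Then $R$ has rank one.

The latent sequence is not $\psi$--mixing. Indeed, the events $\{W_0\le0\}$ and $\{W_h>1-2^{-h}\}$ are disjoint and have positive probability, so $\Psi(h)\ge1$ for all $h$. Hence the criterion of \cite{HZmix} does not apply. On the other hand, changing the value of $W_0$ shifts the conditional law of $W_h$ by at most $2^{1-h}$. This law is a convolution with a uniform law on an interval of length one, so it moves by at most $2^{1-h}$ in total variation. By the Markov property, $\beta(h)\le2^{1-h}$. Corollary~\ref{cor:six} thus holds with rate $n^{-1/2}$, for any sampling scheme and any dependence within cycles.

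Now take $q_t=1$. Proposition~\ref{prop:floor} applies with $L=2$, and $s_{j-1}(\wh R-R)\ge\wh\theta_j$ because $R$ has rank one. Taking $j=\lfloor cn\rfloor$ shows that $\norm{\wh R-R}_r$ exceeds a constant multiple of $n^{1/r-4}$ with probability bounded away from zero. So, already in this one--dimensional model, $\wh R$ is $\sqrt n$--consistent for every $r>2/7$ and for no $r<2/7$.

\begin{appendices}
\numberwithin{equation}{section}

\section{Auxiliary theory}\label{sec:theory}

We use the following facts on compact operators; see Simon~\cite[Chapter~1]{Simon}. First,
\begin{equation}\label{eq:fan}
s_{i+j-1}(S+T)\le s_i(S)+s_j(T),\qquad s_{i+j-1}(ST)\le s_i(S)s_j(T).
\end{equation}
In particular, $s_{j+d}(S)\le s_j(T)$ if $S-T$ has rank at most $d$. Also, for orthonormal systems $(f_a)$ and $(e_a)$, the singular values of the matrix $(\langle Tf_a,e_{a'}\rangle)$ do not exceed those of $T$. Second, $T\mapsto\sum_{i\le N}s_i(T)$ is a norm, whence
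\begin{equation}\label{eq:kyfan}
s_N(S+T)\le N^{-1/2}\norm S_2+N^{-1}\norm T_1.
\end{equation}
Third,
\begin{equation}\label{eq:mirsky}
\sum_j|s_j(S)-s_j(T)|\le\norm{S-T}_1.
\end{equation}

\begin{lemma}\label{lem:mix}
Let $Z$ be a centered, $\mathscr G$--measurable random element of a separable Banach space, with $\norm Z\le1$. Then $\E\norm{\E[Z|\mathscr F]}\le2\beta(\mathscr F,\mathscr G)$. In a Hilbert space, $\E\norm{\E[Z|\mathscr F]}\le K_0\,\alpha(\mathscr F,\mathscr G)$ with $K_0$ universal.
\end{lemma}

\begin{proof}
The variable $\norm{\E[Z|\mathscr F]}$ is at most twice the total variation distance between the conditional and unconditional laws of $Z$. This distance has mean at most $\beta(\mathscr F,\mathscr G)$. In a Hilbert space, the covariance inequality of Dehling and Philipp~\cite{DP} states that $|\E\langle Y,Z\rangle|\le K_0\,\alpha(\mathscr F,\mathscr G)$ for $\mathscr F$--measurable $Y$ with $\norm Y\le1$. Take $Y=\E[Z|\mathscr F]/\norm{\E[Z|\mathscr F]}$, with $0/0=0$.
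\end{proof}

Finally we need the Paley--Zygmund inequality, for $Y\ge0$ with $0<\E Y^2<\infty$,
\begin{equation}\label{eq:pz}
\Prob(Y\ge\E Y/2)\ge\frac{(\E Y)^2}{4\,\E Y^2},
\end{equation}
and the elementary implication
\begin{equation}\label{eq:rm}
0\le Z\le1,\quad\E Z\ge\lambda\quad\Longrightarrow\quad\Prob(Z\ge\lambda/2)\ge\lambda/2.
\end{equation}

\section{Proofs}\label{sec:proofs}

Let $\Phi$ be the \textsc{cdf} of $\mu$, which is continuous. The map $f\mapsto f\circ\Phi$ is an isometry of $L^v[0,1]$ onto $L^v(\mu)$ for every $v$, and it carries the indicator of $[\Phi(x),1]$ to that of $[x,\infty)$. We may therefore assume that $\mu$ is Lebesgue measure on $[0,1]$ and that all \textsc{cdf}s are those of laws on $[0,1]$. Conversely, a model on $[0,1]$ is carried back by the quantile function of $\mu$.

Let $P_N$ be the orthogonal projection onto the functions that are constant on each interval $[(a-1)/N,a/N)$, $1\le a\le N$, and let $Q_N:=I-P_N$. Applied to the indicator of $[x,1]$, the operator $Q_N$ gives a function supported on one such interval, with squared norm at most $1/(4N)$. Every \textsc{cdf} is a mixture of these indicators, so
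\begin{equation}\label{eq:Q}
\norm{Q_NF}\le\frac1{2\sqrt N}\qquad\text{for every \textsc{cdf} }F.
\end{equation}

Write $n':=n-p\ge n/2$, and set
\[
M_k:=\E[F_0\otimes F_k],\qquad
\wh M_k:=\frac1{n'}\sum_{t=1}^{n'}\wh F_t\otimes\wh F_{t+k},\qquad
G_k:=\frac1{n'}\sum_{t=1}^{n'}\wh F_{t+k}.
\]
Then
\begin{equation}\label{eq:center}
C_k=M_k-\E F_0\otimes\E F_0,\qquad
\wh C_k=\wh M_k-G_0\otimes\bar F-\bar F\otimes(G_k-\bar F).
\end{equation}
For any $T$, the operator $T-Q_NTQ_N=P_NT+Q_NTP_N$ has rank at most $2N$. Hence
\begin{equation}\label{eq:cut}
s_{3N+3}(S)\le s_N(Q_NTQ_N)\qquad\text{if $S-T$ has rank at most }3.
\end{equation}
Given $j\ge6$, we use this with $N=\lfloor j/3\rfloor-1$, which satisfies $3N+3\le j\le8N$.

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Monotonicity and the scaling inequality hold for each $m$ in \eqref{eq:rho}, and $\limsup_{x\downarrow0}\rho(x)\le b_m$ for each $m$. The choice $m=0$ gives the value $1$, and each $m\ge1$ gives at least $\sqrt x$. This proves (\textit{i}). Letting $m\to\infty$ gives the bound in (\textit{ii}). If $b$ is not summable, then all $b_h$ are positive, and for each $m_0$,
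\[
\rho(x)/\sqrt x\ge\min\Big\{b_{m_0}/\sqrt x,\ \Big(\sum_{h\le m_0}b_h\Big)^{1/2}\Big\}.
\]
Let $x\downarrow0$ and then $m_0\to\infty$. In (\textit{iii}), the expression to be minimized is of order $(xm^{1-a})^{1/2}+m^{-a}$ for $m\ge1$, and the two terms balance at $m\asymp x^{-1/(1+a)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Since $\norm{f\otimes g}_1=\norm f\norm g$, the bound \eqref{eq:Q} shows that $Q_NM_kQ_N$ and $Q_N\wh M_kQ_N$ have trace norm at most $1/(4N)$. By \eqref{eq:center} and \eqref{eq:cut}, both $s_{3N+3}(C_k)$ and $s_{3N+3}(\wh C_k)$ are at most $1/(4N^2)$. The kernels of $C_k$ and $\wh C_k$ are bounded by $1$, which handles $j\le5$. To conclude, note that \eqref{eq:fan} gives
\begin{equation}\label{eq:row}
s_{p(i-1)+1}(\Gamma)\le\sum_{k=1}^ps_i(C_k),
\end{equation}
and likewise for $\wh\Gamma$ and for $\wh\Gamma-\Gamma$.
\end{proof}

The next lemma splits the error into a short range part and a long range part. The point is that under $\beta$--mixing the second part is small in the trace norm.

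\begin{lemma}\label{lem:split}
Let $A$ and $B$ be bounded operators with $\norm{AF}\le1$ and $\norm{BF}\le1$ for every \textsc{cdf} $F$. Consider a model in $\mathcal A(b)$, and let $1\le k\le p$ and $m\ge0$. Then $A(\wh M_k-M_k)B^*=D'+D''$, where
\[
\E\norm{D'}_2\le K\Big(\frac1n\sum_{h<m}b_h\Big)^{1/2},\qquad\E\norm{D''}_2\le Kb_m.
\]
For a model in $\mathcal B(b)$, the decomposition can be chosen so that $\E\norm{D''}_1\le Kb_m$ as well. In both cases,
\begin{equation}\label{eq:oneside}
\E\norm{A(\wh C_k-C_k)}_2\le K\rho(1/n).
\end{equation}
\end{lemma}

\begin{proof}
For $m=0$ take $D'=0$; then $\norm{D''}_1\le2$. Let $m\ge1$, and suppose first that the mixing bound holds for $(\xi_t)$. Let $\mathscr F_t:=\sigma(\xi_s:\,0\le s\le t)$, trivial for $t<0$. Put
\begin{align*}
Z_t&:=AF_t\otimes BF_{t+k}-AM_kB^*,\\
E_t&:=A\wh F_t\otimes B\wh F_{t+k}-AF_t\otimes BF_{t+k}.
\end{align*}
Both have trace norm at most $2$. With $Z_t'':=\E[Z_t|\mathscr F_{t-m}]$ and $Z_t':=Z_t-Z_t''$, define
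\[
D':=\frac1{n'}\sum_{t=1}^{n'}(E_t+Z_t'),\qquad D'':=\frac1{n'}\sum_{t=1}^{n'}Z_t''.
\]
The two bounds on $D''$ follow from Lemma~\ref{lem:mix}, applied in the Hilbert--Schmidt class and in the trace class respectively.

Since $k\ge1$, Assumption~S gives $\E[E_t|\Xi]=0$. It also shows that $E_s$ and $E_t$ are independent given $\Xi$ when $|t-s|>p$. Thus $\E\norm{\sum_tE_t}_2^2\le Kn$.

Next let $t=s+p+h$ with $h\ge1$, so that $Z_s'$ is $\mathscr F_{t-h}$--measurable. If $h\ge m$, then $\E[Z_t'|\mathscr F_{t-h}]=0$, so $Z_s'$ and $Z_t'$ are uncorrelated. If $h<m$, then $\E[Z_t'|\mathscr F_{t-h}]=\E[Z_t|\mathscr F_{t-h}]-Z_t''$. As $\norm{Z_s'}_2\le4$, Lemma~\ref{lem:mix} bounds the mean of the Hilbert--Schmidt inner product of $Z_s'$ and $Z_t'$, in absolute value, by $K(b_h+b_m)\le2Kb_h$. Each pair with $|t-s|\le p$ contributes at most $16$. Since $b_0=1$, we obtain
\[
\E\Big\Vert\sum_tZ_t'\Big\Vert_2^2\le Kn\sum_{h<m}b_h,
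\]
and the bound on $D'$ follows.

If the mixing bound holds for $(\wh F_t)$ instead, let $\mathscr F_t:=\sigma(\wh F_s:\,1\le s\le t)$, $E_t:=0$ and $Z_t:=A\wh F_t\otimes B\wh F_{t+k}-AM_kB^*$. This $Z_t$ is centered by Assumption~S, and the argument is unchanged.

Omitting the second tensor factor and minimizing over $m$, the same argument gives $\E\norm{A(G-\E F_0)}\le K\rho(1/n)$ for $G\in\{G_0,G_k,\bar F\}$. This holds for $A=I$ too. For any two such averages $G$ and $G'$, which are \textsc{cdf}s,
\[
\norm{A(G\otimes G'-\E F_0\otimes\E F_0)}_2\le\norm{A(G-\E F_0)}+\norm{G'-\E F_0}.
\]
Together with \eqref{eq:center} and the decomposition for $B=I$, this proves \eqref{eq:oneside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:Q}, Lemma~\ref{lem:split} applies with $A=B=2\sqrt N\,Q_N$. By \eqref{eq:center} and \eqref{eq:cut},
\[
s_{3N+3}(\wh C_k-C_k)\le\frac1{4N}\,s_N(D'+D'').
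\]
For a model in $\mathcal B(b)$, inequality \eqref{eq:kyfan} bounds the mean of the right side by
\[
KN^{-2}\Big\{\Big(\frac Nn\sum_{h<m}b_h\Big)^{1/2}+b_m\Big\},
\]
whose infimum over $m$ is $KN^{-2}\rho(N/n)$. For a model in $\mathcal A(b)$, the inequality $s_N(D'+D'')\le N^{-1/2}\norm{D'+D''}_2$ gives instead $KN^{-3/2}\rho(1/n)$. The first five singular values are covered by \eqref{eq:oneside} with $A=I$. Moreover, $s_j(\wh\Gamma-\Gamma)\le Kj^{-2}$ always, by Lemma~\ref{lem:decay} and \eqref{eq:fan}. With \eqref{eq:row} and the monotonicity of $\rho$, these bounds prove both claims for $\wh\Gamma-\Gamma$.

Finally, $\wh R-R=(\wh\Gamma-\Gamma)\wh\Gamma^*+\Gamma(\wh\Gamma-\Gamma)^*$. By \eqref{eq:fan} and Lemma~\ref{lem:decay},
\[
s_{4i-3}(\wh R-R)\le s_i(\wh\Gamma-\Gamma)\{s_i(\wh\Gamma)+s_i(\Gamma)\}\le Ki^{-2}s_i(\wh\Gamma-\Gamma).
\]
Take $i=\lceil j/4\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:six}]
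For $2/7<r\le1$, Jensen's inequality gives $\E\norm{\wh R-R}_r^r\le(K\rho_n)^r\sum_jj^{-7r/2}$, and the series converges. For $r>1$ use $\norm\cdot_r\le\norm\cdot_1$. This proves (\textit{i}).

Since $\theta_j=s_j(\Gamma)^2$ and $\wh\theta_j=s_j(\wh\Gamma)^2$, Lemma~\ref{lem:decay} and \eqref{eq:mirsky} give
\[
\sum_jj^2|\wh\theta_j-\theta_j|\le K\sum_j|s_j(\wh\Gamma)-s_j(\Gamma)|\le K\norm{\wh\Gamma-\Gamma}_1.
\]
The mean of the right side is at most $K\rho_n\sum_jj^{-3/2}$, which proves (\textit{ii}).

For (\textit{iii}), let $\Delta>0$ be the distance from $\theta_j$ to the rest of the spectrum of $R$. We have $\norm{(R-\theta_j)\wh\psi_j}\le2s_1(\wh R-R)$. So the component of $\wh\psi_j$ orthogonal to $\psi_j$ has norm at most $2s_1(\wh R-R)/\Delta$, and the choice of sign yields $\norm{\wh\psi_j-\psi_j}=O_\Prob(\rho_n)$.

A function $f$ in the range of $P_{2N}$ satisfies $\norm f_{L^v}\le(2N)^{1/2-1/v}\norm f$. Since $P_{2N}-P_N=P_{2N}Q_N$, every $f\in L^2$ therefore satisfies
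\[
\norm f_{L^v}\le\norm f+\sum_{N=1,2,4,\dots}(2N)^{1/2-1/v}\norm{Q_Nf}.
\]
By \eqref{eq:oneside}, $\E\norm{Q_N(\wh C_k-C_k)}_2\le KN^{-1/2}\rho_n$, and $\sum N^{-1/v}$ converges over dyadic $N$. Hence $\wh C_k-C_k$ has norm $O_\Prob(\rho_n)$ as an operator from $L^2$ to $L^v$. The kernels of $C_k$ and $\wh C_k$ are bounded by $1$, so the same holds for $\wh R-R$. For the same reason $R$ maps $L^2$ boundedly into $L^\infty$, and $\psi_j$ is bounded. Now use $\wh\theta_j-\theta_j=O_\Prob(\rho_n)$, $\rho_n\to0$, and the identity
\[
\wh\theta_j(\wh\psi_j-\psi_j)=(\wh R-R)\wh\psi_j+R(\wh\psi_j-\psi_j)+(\theta_j-\wh\theta_j)\psi_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:far}]
In (\textit{i}), $\Gamma$ has rank $d$, so $s_{d+j}(\wh\Gamma)\le s_j(\wh\Gamma-\Gamma)$ and Theorem~\ref{thm:upper} applies. In (\textit{ii}), write $j=j_n$, fix $0<\epsilon<1$ and let $i=\lfloor\epsilon j\rfloor$. By \eqref{eq:fan},
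\[
\theta_{j+i}^{1/2}-s_{i+1}(\wh\Gamma-\Gamma)\le\wh\theta_j^{\,1/2}\le\theta_{j-i}^{1/2}+s_{i+1}(\wh\Gamma-\Gamma).
\]
Here $s_{i+1}(\wh\Gamma-\Gamma)=O_\Prob((nj^3)^{-1/2})=o_\Prob(\theta_j^{1/2})$. Also $\theta_{j\pm i}/\theta_j\to(1\pm\epsilon)^\nu$, where $\nu$ is the index of regular variation. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The parameter $\eta$ will be a table of bits, each of which has probability at least $1/2$ of never being consulted during the $n$ cycles. We arrange that a block of $R_\eta$ is diagonal and linear in $\eta$, and then flip the bits that were not consulted. It is convenient to stretch $[0,1]$ to $[0,4]$ with Lebesgue measure, which only multiplies $R$ by $16$.

\medskip\noindent\emph{Step 1: the models.}
For $\ell\ge1$ put
\[
L_\ell:=\#\{h\ge0:\,b_h\ge2^{1-\ell}\},\qquad
\pi_\ell:=\frac{2^{-\ell-1}}{L_\ell},\qquad
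J_\ell:=\lceil2\pi_\ell(n+L_\ell)\rceil,
\]
and put $L_0:=1$. For $\ell\ge1$ we have $2\le L_\ell<\infty$, and $h<L_\ell$ if and only if $b_h\ge2^{1-\ell}$. Take three independent iid sequences indexed by $s\in\mathbb Z$:
\begin{itemize}
\item levels $\Lambda_s$, equal to $\ell\ge1$ with probability $\pi_\ell$, and to $0$ otherwise;
\item marks $U_s$, uniform on $[0,1)$;
\item fair bits $\zeta_s\in\{0,1\}$.
\end{itemize}
Say that site $s$ \emph{covers} time $t$ if $s\le t<s+L_{\Lambda_s}$. Site $t$ covers $t$, and the expected number of earlier sites covering $t$ is at most $\sum_{\ell\ge1}\pi_\ell L_\ell=1/2$. Let $S_t$ be the earliest site covering $t$, and let $V_t:=U_{S_t}$. Set $\kappa_t:=2$ if $\zeta_{t-p}=\dots=\zeta_t=1$, and $\kappa_t:=\zeta_t$ otherwise.

For $\ell\ge1$, divide $[0,1)$ into $J_\ell$ equal intervals $I_{\ell i}$. The parameter is an array $\eta=(\eta_{\ell i})$ of zeros and ones, and under $\Pi$ its entries are independent and fair. Let $\eta_\ell(\cdot)$ be the function equal to $\eta_{\ell i}$ on $I_{\ell i}$, and let $\eta_0(\cdot):=0$. Define
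\[
Y_t:=\kappa_t+V_t+\I[\kappa_t=2]\,\eta_{\Lambda_{S_t}}(V_t)\in[0,4).
\]
Let $\xi_t$ be the point mass at $Y_t$, and $X_\tau:=Y_{\lfloor\tau\rfloor}$. For each fixed $\eta$, Assumption~S holds. Under any sampling scheme, the data amount to $Y_1,\dots,Y_n$.

\medskip\noindent\emph{Step 2: the models belong to $\mathcal B(b)$.}
Only $h>p$ needs checking. For $t\ge h$, define $Y_t^*$ like $Y_t$, but using the earliest site $s\ge1$ that covers $t$. The sequence $(Y_t^*:\,t\ge h)$ depends only on variables of positive index, so it is independent of $(Y_t:\,t\le0)$. It coincides with $(Y_t:\,t\ge h)$ unless some site $s\le0$ covers $h$. That event has probability at most
\[
\sum_{\ell\ge1}\pi_\ell(L_\ell-h)_+\le\sum_{\ell\ge1:\ 2^{1-\ell}\le b_h}2^{-\ell-1}\le b_h/2.
\]
Replacing the future by its starred version thus changes both the joint law and the product law by at most $b_h/2$ in total variation, and makes them equal. Hence $\beta(h)\le b_h$.

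\medskip\noindent\emph{Step 3: a diagonal block of $R_\eta$.}
For $1\le k\le p$, let $w_{\ell k}:=\Prob(S_0=S_k,\ \Lambda_{S_0}=\ell)$ and $w_k:=\Prob(S_0=S_k)$. There are $L_\ell-1$ sites $s$ which cover both $0$ and $1$ when $\Lambda_s=\ell$. For each of them, independently of $\Lambda_s$, with probability at least $1/2$ no earlier site covers $0$, and then none covers $1$. Therefore
\begin{equation}\label{eq:w}
w_{\ell1}\ge\pi_\ell(L_\ell-1)/2\ge2^{-\ell-3}\quad(\ell\ge1),\qquad w_1\ge1/8.
\end{equation}

Fix a smooth function $g$ on $\mathbb R$, with compact support in $(0,1)$, such that $\int g=0$ and $\int g^2=1$. For $N\ge1$ and $1\le a\le N$ put
\[
g_a(x):=g(Nx-a+1),\qquad f_a(x):=-g_a'''(x),\qquad e_a(x):=-g_a'(x-3).
\]
Both $(f_a)$ and $(e_a)$ are orthogonal systems, and $\norm{f_a}\norm{e_a}=N^3\norm{g'''}\norm{g'}$. For smooth $\phi$ with $\phi(4)=0$ we have $\langle F_t,-\phi'\rangle=\phi(Y_t)$. In particular,
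\[
\langle F_0,f_a\rangle=\I[\zeta_0=0]\,g_a''(V_0),\qquad
\langle F_0,e_a\rangle=\I[\kappa_0=2]\,\eta_{\Lambda_{S_0}}(V_0)\,g_a(V_0).
\]
Given all the levels and all the $\zeta_s$, the variables $V_0$ and $V_k$ are uniform. They are equal if $S_0=S_k$ and independent otherwise. On $\{\zeta_0=0\}$ we have $\kappa_k=\zeta_k$ and $Y_k=\zeta_k+V_k$, because $k\le p$. Since $\int g_a''=0$, the variable $\langle F_0,f_a\rangle$ is centered, and the event $S_0\ne S_k$ contributes nothing to
\[
C_k^*f_a(y)=\E\big[\I[\zeta_0=0]\,g_a''(V_0)\,\I[Y_k\le y]\big]
=\frac{w_k}4\{g_a'(y)+g_a'(y-1)\}.
\]
It follows that $\langle F_k,C_k^*f_a\rangle=-(w_k/4)\,\I[\kappa_k\ne2]\,g_a(V_k)$. Since $\int g_a=0$, this variable is centered too, and again only the event $S_0=S_k$ contributes to
\begin{equation}\label{eq:diag}
\begin{split}
\langle R_\eta f_a,e_{a'}\rangle
&=\sum_{k=1}^p\Cov\big(\langle F_0,e_{a'}\rangle,\langle F_k,C_k^*f_a\rangle\big)\\
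&=-\I[a=a']\sum_{\ell\ge1}d_\ell\int_0^1\eta_\ell(u)\,g_a(u)^2\,du.
\end{split}
\end{equation}
Here $d_\ell:=\frac14\sum_kw_kw_{\ell k}\Prob(\kappa_0=2,\,\kappa_k\ne2)$. These numbers are summable and do not depend on $\eta$. As $\Prob(\kappa_0=2,\,\kappa_1\ne2)=2^{-p-2}$, the bounds \eqref{eq:w} give $d_\ell\ge c2^{-\ell}$.

\medskip\noindent\emph{Step 4: the size of the coefficients.}
Let $x:=N/n$, and put
\[
z_{\ell i}^a:=d_\ell\int_{I_{\ell i}}g_a^2,\qquad
\Sigma_a:=\sum_{\ell,i}(z_{\ell i}^a)^2,\qquad
\sigma^2:=\sum_{\ell\ge1}\min\{4^{-\ell},\,x2^{-\ell}L_\ell\}.
\]
We have $\sum_iz_{\ell i}^a=d_\ell/N$. The number of nonzero terms in this sum is at most $J_\ell/N+2\le2^{-\ell}/(xL_\ell)+4$. The Cauchy--Schwarz inequality therefore gives $\Sigma_a\ge cN^{-2}\sigma^2$.

We claim that $\rho(x)\le6\sigma$. Let $\ell_0$ be the least $\ell\ge1$ with $xL_\ell\ge2^{-\ell}$, so that
\[
\sigma^2\ge4^{-\ell_0}+x\sum_{1\le\ell<\ell_0}2^{-\ell}L_\ell.
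\]
If $\ell_0=1$, the claim follows from $\rho\le1$. Otherwise take $m=L_{\ell_0-1}$ in \eqref{eq:rho}. Then $b_m<2^{2-\ell_0}\le4\sigma$. For $h<m$, the least $\ell\ge1$ with $h<L_\ell$ satisfies $\ell<\ell_0$ and $b_h\le2^{2-\ell}$. Hence $x\sum_{h<m}b_h\le4x\sum_{1\le\ell<\ell_0}2^{-\ell}L_\ell\le4\sigma^2$. This proves the claim, and so
\begin{equation}\label{eq:Sigma}
\Sigma_a^{1/2}\ge cN^{-1}\rho(N/n),\qquad1\le a\le N.
\end{equation}

\medskip\noindent\emph{Step 5: flipping the unseen bits.}
Draw $\eta$ from $\Pi$, independently of $(\Lambda_s,U_s,\zeta_s)_s$. Call $(\ell,i)$ \emph{seen} if some site $s$ with $\Lambda_s=\ell$ and $U_s\in I_{\ell i}$ covers one of the times $1,\dots,n$. This event does not involve $\eta$, and its probability is at most $\pi_\ell(n+L_\ell)/J_\ell\le1/2$. Obtain $\eta'$ from $\eta$ by flipping all unseen entries. Given $(\Lambda_s,U_s,\zeta_s)_s$, the array $\eta'$ again has law $\Pi$, and it produces the same $Y_1,\dots,Y_n$ as $\eta$. Consequently $(\wt R,\eta)$ and $(\wt R,\eta')$ have the same law.

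By \eqref{eq:diag}, the matrix $(\langle(R_{\eta'}-R_\eta)f_a,e_{a'}\rangle)$ is diagonal, with entries
\[
H_a=\sum_{(\ell,i)\text{ unseen}}(2\eta_{\ell i}-1)\,z_{\ell i}^a.
\]
Given the set of unseen pairs, this is a sum with independent symmetric signs. Thus $\E H_a^2\ge\Sigma_a/2$ and $\E H_a^4\le3\Sigma_a^2$, and \eqref{eq:pz} gives $\Prob(H_a^2\ge\Sigma_a/4)\ge1/48$. By \eqref{eq:rm}, with probability at least $1/96$ the inequality $H_a^2\ge\Sigma_a/4$ holds for at least $N/96$ indices $a$.

Take $N=192j$, and note that neither the models nor $\Pi$ depend on $N$. Normalizing $f_a$ and $e_a$ and using \eqref{eq:Sigma} and \eqref{eq:fan}, we find that with probability at least $1/96$,
\[
s_j(\wt R-R_\eta)+s_j(\wt R-R_{\eta'})\ge s_{2j}(R_{\eta'}-R_\eta)\ge cN^{-4}\rho(N/n).
\]
The two terms on the left have the same law, and $\rho(N/n)\ge\rho(j/n)$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
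Put $\epsilon_j:=j^{-4}\rho(j/n)$. By Lemma~\ref{lem:rho}, $\epsilon_j\le j^{-7/2}\epsilon_1$, so $a_n(r)\asymp\rho(1/n)$ for $r>2/7$. In this range, the upper bound over both classes is Corollary~\ref{cor:six}(\textit{i}), whose proof is uniform over the class. For $r\le2/7$, Theorem~\ref{thm:upper}(\textit{ii}) and Jensen's inequality give $\E\norm{\wh R-R}_r^r\le K^ra_n(r)^r$ over $\mathcal B(b)$. If $b$ is summable, Lemma~\ref{lem:rho} yields
\[
\min\{1,\sqrt j\,\rho(1/n)\}\le\Big(\sum_hb_h\Big)^{1/2}\rho(j/n),
\]
so Theorem~\ref{thm:upper}(\textit{i}) gives the same bound over $\mathcal A(b)$, with a constant depending on $b$.

For the lower bound, work under the joint law of $\eta$ and the data in Theorem~\ref{thm:lower}. Let $A_j$ be the event $s_j(\wt R-R_\eta)\ge c\epsilon_j$, and put
\[
Z_J:=\sum_{j\le J}\epsilon_j^r\,\I[A_j]\Big/\sum_{j\le J}\epsilon_j^r.
\]
By \eqref{eq:rm}, $\Prob(Z_J\ge1/384)\ge1/384$ for every $J$. So with probability at least $1/384$ we have $Z_J\ge1/384$ for infinitely many $J$. On this event $\norm{\wt R-R_\eta}_r\ge c\,384^{-1/r}a_n(r)$, whether or not $a_n(r)$ is finite. Some value of $\eta$ then gives this inequality probability at least $1/384$.

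It remains to prove the last assertion. If $b$ is summable and $r>2/7$, then $a_n(r)=O(n^{-1/2})$. If $b$ is not summable, then $\sqrt n\,a_n(r)\ge\sqrt n\,\rho(1/n)\to\infty$. If $r\le2/7$, then $\sqrt n\,a_n(r)\ge(\sum_{j\le n}j^{-7r/2})^{1/r}\to\infty$. The lower bound holds over both classes, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Here constants may also depend on $L$. We argue conditionally on $\Xi$, so that the observations $X_{1t}$ are independent, with densities bounded by $L$. Let $(X_{1t}')$ be an independent copy, with empirical \textsc{cdf}s $\wh F_t'$. We use a symmetrization familiar from the theory of $U$--statistics. For $i,i'\in\{0,1\}$, let $\wh M^{ii'}$ be $\wh M_1$ computed after replacing the odd--indexed observations by their copies if $i=1$, and the even--indexed ones if $i'=1$. All four operators have the law of $\wh M_1$, and
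\begin{equation}\label{eq:four}
\sum_{i,i'}(-1)^{i+i'}\wh M^{ii'}=\frac1{n'}\sum_{t=1}^{n'}(\wh F_t-\wh F_t')\otimes(\wh F_{t+1}-\wh F_{t+1}').
\end{equation}

Let $4L\le N\le n'$. For $1\le a\le N$, let $\phi_a(x)$ be $N$ times the distance from $x$ to the complement of $((a-1)/N,a/N)$, and let $\boldsymbol\phi:=(\phi_1,\dots,\phi_N)^\top$. The functions $-\phi_a'/\sqrt N$ are orthonormal. In this system the matrix of \eqref{eq:four} is $T/(n'N)$, where
\[
T:=\sum_{t=1}^{n'}\boldsymbol u_t\boldsymbol u_{t+1}^\top,\qquad
\boldsymbol u_t:=\boldsymbol\phi(X_{1t})-\boldsymbol\phi(X_{1t}').
\]
The $\boldsymbol u_t$ are independent and centered, with $\norm{\boldsymbol u_t}\le1$. The $\phi_a$ have disjoint supports and are bounded by $1/2$, so $\E\,\boldsymbol u_t\boldsymbol u_t^\top\le(L/N)I$. Hence $\E\langle\boldsymbol u_s,\boldsymbol u_t\rangle^2\le L/N$ for $s\ne t$.

The probability that $X_{1t}$ and $X_{1t}'$ lie in the same one of the $N$ intervals is at most $1/4$. So is the probability that $\norm{\boldsymbol\phi(X_{1t})}<1/(8L)$. Thus $\E\norm{\boldsymbol u_t}^2\ge c$, and
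\[
\E\norm T_2^2=\sum_t\E\norm{\boldsymbol u_t}^2\,\E\norm{\boldsymbol u_{t+1}}^2\ge cn'.
\]
Next, split $T$ according to the parity of $t$. Each part $T_0$ is a sum of independent centered matrices. In the expansion of $\E\norm{T_0}_4^4=\E\operatorname{tr}(T_0T_0^\top T_0T_0^\top)$, terms in which some index occurs exactly once vanish. Terms with four equal indices are at most $1$. Each of the three pairings of two distinct indices $s,t$ is bounded by $\E\langle\boldsymbol u_s,\boldsymbol u_t\rangle^2$ or by $\E\langle\boldsymbol u_{s+1},\boldsymbol u_{t+1}\rangle^2$. By the triangle inequality for $\norm\cdot_4$,
\[
\E\norm T_4^4\le K(n'+n'^2/N)\le Kn'^2/N.
\]

Let $a$ be uniform on $\{1,\dots,N\}$ and independent of $T$. The variable $s_a(T)^2$ has mean at least $cn'/N$ and second moment at most $K(n'/N)^2$. By \eqref{eq:pz} and \eqref{eq:rm}, there is $c_1>0$ such that, with probability at least $c_1$, at least $c_1N$ singular values of $T$ exceed $c_1(n'/N)^{1/2}$.

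Take $N=K_1j$, with the integer $K_1\ge\max\{4L,9/c_1\}$. This is allowed when $j\le n/(2K_1)$, and it gives $c_1N\ge4j+5$. By \eqref{eq:four} and \eqref{eq:fan}, with probability at least $c_1$,
\[
\sum_{i,i'}s_{j+2}(\wh M^{ii'})\ge\frac{s_{4j+5}(T)}{n'N}\ge c\,n^{-1/2}j^{-3/2}.
\]
The four terms have the same law, so $s_{j+2}(\wh M_1)\ge c\,n^{-1/2}j^{-3/2}$ with probability at least $c_1/4$. Finally, $\wh\theta_j\ge s_j(\wh C_1)^2\ge s_{j+2}(\wh M_1)^2$ by \eqref{eq:center}. The constants do not depend on the latent sequence, so the bound holds unconditionally.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{Assouad} P. Assouad, Deux remarques sur l'estimation, C. R. Acad. Sci. Paris S\'er. I Math. 296 (1983) 1021--1024.

\bibitem{APT} J. A. D. Aston, D. Pigoli, S. Tavakoli, Tests for separability in nonparametric covariance operators of random surfaces, Ann. Statist. 45 (2017) 1431--1461.

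\bibitem{BYZ} N. Bathia, Q. Yao, F. Ziegelmann, Identifying the finite dimensionality of curve time series, Ann. Statist. 38 (2010) 3352--3386.

\bibitem{BS} M. Sh. Birman, M. Z. Solomyak, Estimates of singular numbers of integral operators, Russian Math. Surveys 32 (1977) 15--89.

\bibitem{Bosq} D. Bosq, Linear Processes in Function Spaces, Springer, 2000.

\bibitem{Bradley} R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107--144.

\bibitem{DebM} N. Deb, D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning -- an empirical process approach, arXiv:2401.08978.

\bibitem{DM} J. Dedecker, F. Merlev\`ede, The conditional central limit theorem in Hilbert spaces, Stochastic Process. Appl. 108 (2003) 229--262.

\bibitem{DP} H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689--701.

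\bibitem{DMR} P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincar\'e Probab. Statist. 30 (1994) 63--82.

\bibitem{HZ16} E. Horta, F. Ziegelmann, Identifying the spectral representation of Hilbertian time series, Statist. Probab. Lett. 118 (2016) 45--49.

\bibitem{HZ} E. Horta, F. Ziegelmann, Conjugate processes: theory and application to risk forecasting, Stochastic Process. Appl. 128 (2018) 727--755. Numbering as in arXiv:1604.01472.

\bibitem{HZmix} E. Horta, F. Ziegelmann, Mixing conditions of conjugate processes, arXiv:1809.02820.

\bibitem{Mas} A. Mas, A sufficient condition for the CLT in the space of nuclear operators -- application to covariance of random functions, Statist. Probab. Lett. 76 (2006) 1503--1509.

\bibitem{PRRP} F. Picard, V. Rivoirard, A. Roche, V. Panaretos, PCA for point processes, arXiv:2404.19661.

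\bibitem{Rio} E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, 2017.

\bibitem{Simon} B. Simon, Trace Ideals and Their Applications, 2nd ed., American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
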